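# The Fairwashing Radius of Nearest-Neighbor Fairness Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency audit measures individual fairness by how often individuals receive the same decision as their $k$ nearest neighbors. Existing robustness guarantees control this score by counting the neighbors that a feature perturbation replaces. We determine how far such guarantees can be extended for $n$ standard Gaussian feature vectors in dimension $d\gtrsim\log n$, with $k\le\sqrt n$. Up to constant factors, the distance by which each point must be allowed to move for coin-flip decisions to pass the audit is
$$\frac{\min\{k^{1/2},\ d^{1/3},\ (d\log n)^{1/4}\}}{\sqrt{\log n}} .$$
Each term is attained by a different explicit attack. Below this radius, no perturbation lifts the score of any model appreciably above the accuracy with which its decisions can be predicted from the features. This remains true at radii where almost every neighbor can be replaced. We also show that normalizing the feature vectors keeps the neighborhoods themselves stable, up to the same expression without its middle term.

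## 1 Introduction

A fairness audit is useful only if an unfair system cannot easily pass it. For individual fairness [1], a standard audit is the consistency score [2], which compares each decision with the decisions of the $k$ nearest individuals. The feature records often come from the party being audited, so it matters how much they must be altered to change the verdict.

Maity [3] studied this audit when every record moves by at most $\varepsilon$ and the decisions stay fixed. That work proves that a neighborhood survives if its separation margin exceeds $4\varepsilon$, and it bounds the change of a score by the fraction of neighbors replaced. The constant $4$ is tight for one individual. These results do not say at what radius the reported score, an average over the population, can be faked.

We answer this question for standardized Gaussian features. The adversary sees all features and decisions and moves all points together. Replacing neighbors turns out to be cheap, because a small radial move makes a point attractive to everyone. Faking the score is harder, because points must become attractive specifically to individuals who share their decision.

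The contributions are the following.

- **Stability.** Below a constant multiple of the radius in the abstract, no perturbation makes a model look appreciably more consistent than it is predictable (Theorem 5).
- **Matching attacks.** Above another constant multiple, coin-flip decisions can be given a score close to $1$ (Theorem 6).
- **The gap to earlier guarantees.** On these data the margin condition stops applying at radius of order $1/(k\sqrt{\log n})$, and the replacement bound becomes vacuous at order $1/\sqrt{\log n}$ (Proposition 4). For $d\ge k^2$, the true radius is larger by factors $k^{3/2}$ and $k^{1/2}$ respectively.
- **A defense.** After normalization, few neighbors can be replaced up to at least the same radius, whatever the model (Theorem 7).

## 2 Related Work

**Robustness of neighborhood-based audits.** We use the perturbation model of Maity [3], which is the closest earlier work. Margin conditions of the same kind appear in [4, 5]. They certify that neighborhoods do not change at all, whereas Theorem 5 allows them to change almost entirely.

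**Fairwashing.** The term comes from Aïvodji et al. [6], who studied misleading explanations. Group fairness audits have been attacked by biased sampling [7], by moving the data in Wasserstein distance [8], and by changing predictions [9]. In our setting the features determine which pairs the audit compares, which leads to a different, geometric problem.

**Attacks on nearest neighbors.** Amsaleg et al. [10] and Furon [11] quantify how little one point must move to change its rank. Proposition 4 is a version of that phenomenon and serves as our baseline. Wang, Jha and Chaudhuri [12] show that large $k$ protects a classifier when the query is perturbed. Sitawarin and Wagner [13] describe moving a query toward the mean of selected targets, and our rotation attack does this for all points at once. Hubs, points that occur in many neighborhoods, arise naturally [14] and can be planted [15]. Our selection attack turns chosen existing points into hubs. Its many random directions, and the near-tie estimate of Lemma 1, are in the spirit of Nazarov's work on Gaussian perimeter [16]. We know of no earlier matching bounds for fitting decisions by moving the whole sample.

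## 3 Framework for Manipulated Audits

### 3.1 Consistency Audits

Let $X=(x_1,\dots,x_n)$ be points of Euclidean $\mathbb R^d$ with decisions $f_i\in\{-1,1\}$. Let $N_k(i)$ index the $k$ nearest other points to $x_i$. The local scores and the reported score are
$$A_i(X)=\frac1k\,\#\{j\in N_k(i):f_j=f_i\},\qquad \bar A(X)=\frac1n\sum_iA_i(X).$$

**Definition 1 (Bounded Perturbation [3]).** An $\varepsilon$-perturbation $X'$ has points $x_i'=x_i+u_i$ with $|u_i|\le\varepsilon$, and the same decisions as $X$. Its neighborhoods are $N_k'(i)$, and its replacement sets are $R_i=N_k(i)\triangle N_k'(i)$.

The margin $\gamma_i$ is the gap between the $k$-th and $(k+1)$-th smallest distances from $x_i$ to other points. The guarantees of [3] are
$$\gamma_i>4\varepsilon\ \Rightarrow\ R_i=\emptyset,\qquad \kappa(X'):=\frac1n\sum_i|A_i(X)-A_i(X')|\le\frac1{nk}\sum_i|R_i|. \tag{1}$$
Audit volatility in [3] is the mean of $\kappa(X')$ under a perturbation law. Below, $\sup_{X'}$ ranges over all $\varepsilon$-perturbations and all ways of breaking ties.

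### 3.2 Gaussian Population Model

The pairs $(x_i,f_i)$ are i.i.d., and $x_i$ has law $\mu=N(0,I_d)$. The conditional law of $f_i$ given $x_i$ is arbitrary. Put
$$m(x)=\mathbb E[f_i\mid x_i=x],\qquad \mathrm{acc}=\tfrac12\big(1+\mathbb E|m(x_i)|\big).$$
Thus $\mathrm{acc}$ is the best accuracy with which decisions can be predicted from the audited features. It is below $1$ when decisions also depend on randomness or on an attribute that the features do not determine. *Coin-flip decisions* are uniform and independent of $X$, so they have $\mathrm{acc}=1/2$.

Throughout, $1\le k\le\sqrt n$ and $d\ge C_0\log n$ for a large absolute constant $C_0$, and $n$ is sufficiently large. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $k$, $d$ and the model. The letter $C$ denotes absolute constants. We write
$$t=\sqrt{\log n},\qquad w=\sqrt d/t .$$

**Definition 2 (Critical Radius).** The critical radius is $\varepsilon^*=\min\{k^{1/2},d^{1/3},(d\log n)^{1/4}\}/t$.

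**Definition 3 (Regular Family).** A family of vectors is regular if $\big||y|^2-d\big|\le C_1t\sqrt d$ and $|\langle y,z\rangle|\le C_1t\sqrt d$ for all distinct members $y,z$.

We fix $C_1$ so that $n$ independent samples of $\mu$ are regular with probability at least $1-n^{-5}$. We take $C_0$ large enough that $C_1t\sqrt d\le d/100$.

## 4 Stability and Manipulation of the Audit

We first collect three geometric estimates. We then locate the limits of (1), prove stability below the critical radius, and construct attacks above it.

### 4.1 Geometry of Gaussian Neighborhoods

**Lemma 1 (Few Near Ties).** *Let $y_1,\dots,y_N$ be regular, with $1\le\ell\le N\le n$, and let $b\in\mathbb R^N$. For $x\sim\mu$ put $S_j=\langle x,y_j\rangle+b_j$, and let $S_{(\ell)}$ be the $\ell$-th largest value. For every $H>0$,*
$$\mathbb E\,\#\{j:S_j\ge S_{(\ell)}-Hw\}\le\ell e^{2H}.$$

Let $G(\rho,R)$ be the $\mu$-measure of a ball $B(x,R)$ with $|x|=\rho$.

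**Lemma 2 (Decay of Gaussian Balls).** *Suppose that $G(\rho,R)\le n^{-1/4}$, and let $r\ge0$.*

*(a) We have $G(\rho,R-r)\le e^{-tr/2}G(\rho,R)$.*

*(b) If also $G(\rho,R)\ge1/n$ and $0.9\sqrt d\le\rho\le1.1\sqrt d$, then $\rho+\sqrt d/3\le R\le2\sqrt d$ and $G(\rho+r,R)\le e^{-tr/8}G(\rho,R)$.*

**Lemma 3 (Energy of Sparse Selections).** *Let $Z_1,\dots,Z_N\in\mathbb R^d$ be independent, with $\mathbb Ee^{\langle v,Z_j\rangle}\le e^{|v|^2}$ for all $v$. Fix weights $\Lambda_j\ge0$. With probability at least $1-e^{-d}$, all $S\subseteq[N]$ and $u\in\mathbb R^d$ satisfy*
$$\sum_{j\in S}\langle u,Z_j\rangle^2\le C|u|^2\Big(d+\sum_{j\in S}\Lambda_j+\sum_{j\le N}e^{-\Lambda_j}\Big).$$

*Proof sketches.* Lemma 1 shifts $x$ toward $y_j$. Lemma 2 follows from Gaussian isoperimetry. Lemma 3 is a weighted form of the standard net argument for restricted isometries [17]. Full proofs are in Appendix A.1. ∎

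### 4.2 Limits of Margin and Replacement Bounds

**Proposition 4 (Baseline Radii).**

*(a) For every $i$, $\Pr(\gamma_i>4\varepsilon)\le e^{-2\varepsilon kt}+o(1)$.*

*(b) For every $\eta>0$ there is $C_\eta$ such that, for coin-flip decisions, some $(C_\eta/t)$-perturbation satisfies*
$$\mathbb E\,\frac1{nk}\sum_i|R_i|\ge2-\eta-o(1),\qquad\mathbb E\,\kappa(X')\ge\tfrac12-\eta-o(1).$$

*Proof sketch.* Both parts follow from Lemma 2. For (b), hold a small set of points still and push all others outward. See Appendix A.2. ∎

Thus (1) gives no information beyond radius of order $1/t$. The reported score nevertheless remains under control.

### 4.3 Stability below the Critical Radius

**Theorem 5 (No Fairwashing below the Critical Radius).** *For every $\eta>0$ there is $c>0$ such that, for every model and every $\varepsilon\le c\,\varepsilon^*$,*
$$\mathbb E\sup_{X'}\bar A(X')\le\mathrm{acc}+\eta+o(1).$$
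*For coin-flip decisions, $\mathbb E\sup_{X'}|\bar A(X')-\tfrac12|\le\eta+o(1)$.*

*Proof sketch.* Up to small errors, a perturbation gives each point a bonus that all individuals perceive equally. There are three error terms, one for each term of $\varepsilon^*$. Subsampling then reduces the $n$ bonuses to about $n/\sqrt k$, which is too few to fit the unpredictable part of $n$ decisions. See Appendix A.3. ∎

### 4.4 Fairwashing above the Critical Radius

**Theorem 6 (Matching Attacks).** *For every $\eta>0$ there is $C_\eta$ such that, for coin-flip decisions and $\varepsilon\ge C_\eta\varepsilon^*$, an explicit randomized $\varepsilon$-perturbation satisfies*
$$\mathbb E\,\bar A(X')\ge1-\eta-o(1).$$

*Proof sketch.* There is one attack for each term.

- *Translation* moves the two decision classes in opposite directions, at cost $(d\log n)^{1/4}/t$.
- *Rotation* turns each point toward $k$ nearby points of its class, at cost $k^{1/2}/t$.
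- *Selection* assigns random directions to each class and makes hubs of the points aligned with them. All other points are steered toward a direction of their own class. The cost is $d^{1/3}/t$.

See Appendix A.4. ∎

All three regimes occur. In particular, the middle term is the smallest when $d\le\log^3n$ and $k\ge d^{2/3}$.

### 4.5 Normalized Audits

The selection attack and Proposition 4(b) both alter norms. The *normalized audit* replaces every submitted vector $x$ by $\sqrt d\,x/|x|$ before computing neighborhoods.

**Theorem 7 (Stability after Normalization).** *For every $\eta>0$ there is $c>0$ such that, if $\varepsilon\le c\min\{k^{1/2},(d\log n)^{1/4}\}/t$, the normalized audit satisfies*
$$\mathbb E\sup_{X'}\frac1{nk}\sum_i|R_i|\le\eta+o(1).$$
*By (1), the same bound holds for $\mathbb E\sup_{X'}\kappa(X')$, for arbitrary decisions.*

*Proof sketch.* On the sphere, the common bonuses are of second order. Lemma 3 then bounds the average depth from which new neighbors are drawn in terms of its own square root. See Appendix A.5. ∎

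## 5 Conclusion

For Gaussian features, $\varepsilon^*$ is the radius at which the consistency audit can be faked, up to constants depending on the tolerance $\eta$. When $k$ is large, it far exceeds the radius at which neighborhoods can be replaced. Normalization extends the stability of the neighborhoods themselves to at least this radius.

The results are asymptotic, and the constants are not optimized. Theorem 5 is vacuous when decisions are a deterministic function of the audited features, although Theorem 7 still applies. We have not proved that Theorem 7 is sharp, and we leave correlated features open.

## References

1. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
2. R. Zemel, Y. Wu, K. Swersky, T. Pitassi, C. Dwork. Learning fair representations. ICML 2013.
3. B. Maity. A geometric theory of robust fairness audits. arXiv:2608.24818.
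4. B. Maity, S. Das. Individual fairness in hierarchical clustering. arXiv:2608.25586.
5. H. Sumiya. Finite and dynamic stability horizons for nearest-neighbor future structures. arXiv:2609.25779.
6. U. Aïvodji et al. Fairwashing: the risk of rationalization. ICML 2019.
7. K. Fukuchi, S. Hara, T. Maehara. Faking fairness via stealthily biased sampling. AAAI 2020.
8. A. Laurindo Monteiro, J.-M. Loubes. Evaluating black-box vulnerabilities with Wasserstein-constrained data perturbations. arXiv:2603.15867.
9. R. Verma, P. Manisha, S. Gujar. Fairness auditing: lower bounds on company manipulation. arXiv:2608.00568.
10. L. Amsaleg et al. The vulnerability of learning to adversarial perturbation increases with intrinsic dimensionality. WIFS 2017.
11. T. Furon. An alternative proof of the vulnerability of retrieval in high intrinsic dimensionality neighborhood. arXiv:2010.00990.
12. Y. Wang, S. Jha, K. Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. arXiv:1706.03922.
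13. C. Sitawarin, D. Wagner. On the robustness of deep k-nearest neighbors. arXiv:1903.08333.
14. M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space. JMLR 11, 2010.
15. T. Zhang et al. Adversarial hubness in multi-modal retrieval. arXiv:2412.14113.
16. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.
17. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28, 2008.
18. C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 1975.
19. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22, 1976.
20. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 2000.

## Appendix A: Proofs

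Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use four standard facts.

- **(F1)** A set of $\mu$-measure $p$ has Gaussian surface area at least $\varphi(\Phi^{-1}(p))$ [18].
- **(F2)** The law $N(z,I)$ conditioned on a convex set has covariance at most $I$ [19]. Applying this to all exponential tilts shows that such a vector $Y$ satisfies $\mathbb Ee^{\langle v,Y-\mathbb EY\rangle}\le e^{|v|^2/2}$.
- **(F3)** If $g\sim\mu$, then $\Pr\big(\big||g|^2-d\big|\ge2\sqrt{dh}+2h\big)\le2e^{-h}$ [20].
- **(F4)** A uniform unit vector $\omega\in\mathbb R^p$ satisfies $\mathbb Ee^{\langle v,\omega\rangle}\le e^{|v|^2/(2p)}$.

### A.1 Geometry of Gaussian Neighborhoods

**Proof of Lemma 1.** We may assume $H<t^2$, since otherwise $e^{2H}\ge N$. Let $E_j$ be the set of $x$ for which $S_j$ is among the $\ell$ largest values. Ties have probability zero, so $\sum_j\mu(E_j)=\ell$.

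Put $v_j=1.1Hw\,y_j/d$, so that $|v_j|^2\le2H^2/t^2$. By regularity, adding $v_j$ to $x$ increases every difference $S_j-S_l$, $l\ne j$, by more than $Hw$. Hence $S_j\ge S_{(\ell)}-Hw$ implies $x+v_j\in E_j$. With $\alpha=H/t^2$, Hölder's inequality gives
$$\mu(E_j-v_j)=\int_{E_j}e^{\langle v_j,x\rangle-|v_j|^2/2}\,d\mu\le\mu(E_j)^{1-\alpha}e^{|v_j|^2/(2\alpha)}\le\mu(E_j)^{1-\alpha}e^H .$$
Finally, $\sum_j\mu(E_j)^{1-\alpha}\le N^\alpha\ell^{1-\alpha}\le e^H\ell$. ∎

**Proof of Lemma 2.** Wherever $0<G\le n^{-1/4}$, (F1) gives
$$\partial_RG\ge\varphi(\Phi^{-1}(G))\ge|\Phi^{-1}(G)|\,G\ge tG/2 .$$
Integrating proves (a).

For (b), let $|x|=\rho$ and $y\sim\mu$. The variable $|x-y|^2$ has mean $\rho^2+d\le2.21d$, so Markov's inequality gives $R\le2\sqrt d$. It is at most $\rho^2+0.9d$ with probability $e^{-\Omega(d)}<1/n$. Hence $R^2\ge\rho^2+0.9d\ge(\rho+\sqrt d/3)^2$.

Write a boundary point of the ball as $x+R\nu$, and put $z=-\langle x,\nu\rangle/\rho$ and $\zeta=\rho R$. Under the normalized Gaussian surface measure, $z$ has density proportional to $e^{\zeta z}(1-z^2)^{(d-3)/2}$. Translating the ball gives
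$$-\partial_\rho G=(\mathbb Ez)\,\partial_RG .$$
Pairing $z$ with $-z$ gives $\mathbb Ez=\mathbb E\,|z|\tanh(\zeta|z|)\ge\tanh(\zeta)\,\mathbb Ez^2$. In particular, $G$ is always nonincreasing in $\rho$.

In our case $\zeta\ge d/2$, so $\mathbb Ez^2\le2\mathbb Ez$. Integration by parts gives
$$(d-1)\mathbb Ez=\zeta\,\mathbb E(1-z^2)\ge\zeta(1-2\mathbb Ez).$$
Thus $\mathbb Ez\ge1/4$ and $-\partial_\rho G\ge tG/8$. The conditions $\zeta\ge d/2$ and $G\le n^{-1/4}$ persist as $\rho$ grows, so we may integrate. ∎

**Proof of Lemma 3.** Fix a unit vector $v$ and an independent $g\sim N(0,1)$. Then
$$\mathbb Ee^{\langle v,Z_j\rangle^2/8}=\mathbb Ee^{g\langle v,Z_j\rangle/2}\le\mathbb Ee^{g^2/4}\le2 .$$
Consequently,
$$\mathbb E\sum_S\prod_{j\in S}e^{\langle v,Z_j\rangle^2/8-\Lambda_j}\le\exp\Big(2\sum_je^{-\Lambda_j}\Big).$$
The sum exceeds $e^{3d}$ times this bound with probability at most $e^{-3d}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. This proves the inequality for all $S$ and all net vectors. The norm of a linear map is at most twice its maximum on the net, which extends the inequality to all $u$. ∎

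### A.2 Proof of Proposition 4

(a) Condition on $x_i$ and on the $(k+1)$-th smallest distance $R$. The $k$ nearer points are independent samples of $\mu$ restricted to $B(x_i,R)$. The variable $G(|x_i|,R)$ has mean $(k+1)/n$, so it is at most $n^{-1/4}$ with probability $1-o(1)$. In that case, by Lemma 2(a), all $k$ points lie in $B(x_i,R-4\varepsilon)$ with probability at most $e^{-2\varepsilon tk}$.

(b) The following conventions also apply in Appendix A.4.

- We fix a large constant $K$, and then a constant $L$ that is large in terms of $K$.
- The first $\lceil n/K\rceil$ individuals are *anchors*.
- We use that a binomial variable with mean at least $Kk$ is below $k$ with probability at most $4/K$.
- If a construction exceeds its budget, which will have probability $o(1)$, we leave $X$ unchanged.

For $\theta,h\ge0$, the triangle inequality gives
$$|(1+\theta)y-x'|\le R+h\ \Longrightarrow\ |y-x'|\le R-\frac{\theta(R-|x'|)-h}{1+\theta}. \tag{2}$$

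Put $\theta=L/(t\sqrt d)$. Multiply every point by $1+\theta$, except the anchors with decision $+1$. If $X$ is regular, the displacements are at most $2L/t$.

For a non-anchor $i$, choose $R$ with $G(|x_i'|,R)=2Kk/\lceil n/K\rceil$. The ball $B(x_i',R)$ contains $k$ positive anchors except with probability $4/K$. By (2) and Lemma 2(b), a moved point in this ball started in $B(x_i',R-L/(4t))$. By Lemma 2(a), the expected number of such points is at most $2K^2ke^{-L/8}$.

So positive anchors form an expected fraction $1-O(1/K)-o(1)$ of $N_k'(i)$. They form an expected fraction $O(1/K)$ of $N_k(i)$, which proves the first claim. Moreover, $A_i(X')$ differs from $\mathbf 1\{f_i=1\}$ by $O(1/K)+o(1)$ in mean, while $\mathbb E|A_i(X)-\mathbf 1\{f_i=1\}|=1/2$. This proves the second claim. ∎

### A.3 Proof of Theorem 5

Put $\xi_i=f_i-m(x_i)$ and $F_i'=k^{-1}\sum_{j\in N_k'(i)}f_j$. Then
$$\bar A(X')=\frac12+\frac1{2n}\sum_i\big(m(x_i)+\xi_i\big)F_i' .$$
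Since $|F_i'|\le1$, it suffices to prove that for each small $\delta>0$ there is $c>0$ with
$$\mathbb E\sup_{X'}\Big|\frac1n\sum_i\xi_iF_i'\Big|\le C\delta+o(1). \tag{3}$$
We choose a large $k_0$ depending on $\delta$, and then a small $c$ depending on both. Write $\beta=\varepsilon t$.

The nearest neighbors of $x$ maximize the score $s(x,y)=\langle x,y\rangle-|y|^2/2$. Let $s_{ij}=s(x_i,x_j)$ and $s'_{ij}=s(x_i',x_j')$. Let $s_{i,(k)}$ be the $k$-th largest $s_{ij}$ over $j\ne i$. We have
$$s'_{ij}-s_{ij}=\langle u_i,x_j\rangle+\langle u_j,x_i\rangle+\langle u_i,u_j\rangle-\langle u_j,x_j\rangle-|u_j|^2/2 .$$
For regular $X$, this is at most $4\varepsilon\sqrt d=4\beta w$ in absolute value. Therefore
$$j\in N_k'(i)\ \Longrightarrow\ s_{ij}\ge s_{i,(k)}-8\beta w. \tag{4}$$

**Step 0: bounded $k$.** Suppose $k<k_0$, and let $F_i$ be the unperturbed value of $F_i'$. By (4) and Lemma 1,
$$\mathbb E\sup_{X'}|F_i'-F_i|\le2(e^{16\beta}-1)+o(1)\le\delta+o(1),$$
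because $\beta\le c\sqrt{k_0}$. Given $X$, the $\xi_i$ are independent and centered. Substituting $f_j=m(x_j)+\xi_j$ shows that $n^{-1}\sum_i\xi_iF_i$ has second moment $O(1/n)$. This proves (3). From now on $k\ge k_0$.

**Step 1: candidate pairs.** Draw $n_0=\lfloor\delta n/k\rfloor$ auxiliary points $y_l\sim\mu$, independently of the data. Put
$$\tau(x)=\max_ls(x,y_l),\qquad H=d^{1/3}.$$
Call $i$ *typical* if $\tau(x_i)\le s_{i,(k)}$. Call a pair $(i,j)$ with $i\ne j$ a *candidate* if $s_{ij}\ge\tau(x_i)-Hw$.

If $i$ is atypical, an auxiliary point is among its $k$ best in the pooled sample. By exchangeability, this has probability at most $\delta$.

Apply Lemma 1 with $\ell=1$ to $x_j$ and the auxiliary points. By exchangeability, $(i,j)$ is a candidate with probability at most $e^{2H}/(n_0+1)+n^{-5}$. Since $H\to\infty$, with probability $1-o(1)$ there are at most $nke^{3H}$ candidates.

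Fix the auxiliary points. Given $x_i$, the candidate condition restricts $x_j$ to a ball. Given $x_j$, it restricts $x_i$ to a convex polyhedron. Let $p_i$ and $q_j$ be the means of $\mu$ restricted to these two sets. Set $p_i=0$ if row $i$ has no candidate, and $q_j=0$ if column $j$ has none.

Condition on $x_i$ and on which pairs in row $i$ are candidates. The corresponding vectors $x_j-p_i$ are independent, and by (F2) they satisfy the hypothesis of Lemma 3. Under the analogous conditioning, so do the vectors $x_i-q_j$ in column $j$. Apply Lemma 3 to every row and column with all weights equal to $3H$, and sum. With probability $1-o(1)$, every perturbation and every set $E$ of at most $2nk$ candidates satisfy
$$\sum_{(i,j)\in E}\big(\langle u_i,x_j-p_i\rangle^2+\langle u_j,x_i-q_j\rangle^2\big)\le C\varepsilon^2(nd+nkH). \tag{5}$$
Applying Lemma 3 to just the first candidate of each column also gives $\max_j|q_j|\le C\sqrt d$ with probability $1-o(1)$. We work on the event that these bounds hold and $X$ is regular.

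**Step 2: reduction to bonuses.** Fix a perturbation. Obtain $b_j$ by rounding $\langle u_j,q_j-x_j\rangle-|u_j|^2/2$ toward zero to a multiple of $cw$. Then $|b_j|\le C\beta w$. Since $\beta\le c\sqrt k$ and $k\ge k_0$, the vector $b$ lies in a deterministic grid $\mathcal B$ with at most $k$ values per coordinate.

Put $S_{ij}=s_{ij}+b_j$. Then $s'_{ij}=S_{ij}+\langle u_i,p_i\rangle+e_{ij}$, where
$$|e_{ij}|\le|\langle u_i,x_j-p_i\rangle|+|\langle u_j,x_i-q_j\rangle|+\varepsilon^2+cw .$$
By (5) and Cauchy–Schwarz, every $E$ as above satisfies
$$\frac1{nk}\sum_E|e_{ij}|\le C\Big(\varepsilon\sqrt{d/k}+\varepsilon d^{1/6}+\varepsilon^2+cw\Big)\le Ccw. \tag{6}$$
The last inequality uses the three terms of $\varepsilon^*$ in turn.

Let $N^b(i)$ index the $k$ largest $S_{ij}$ over $j\ne i$, and let $S_{i,(k)}$ be the smallest of these values. For small $c$ we have $8\beta\le H$ and $2|b_j|\le Hw$. Hence, for typical $i$, every $j\in N_k'(i)\cup N^b(i)$ forms a candidate with $i$.

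The set $N_k'(i)$ maximizes $\sum_j(S_{ij}+e_{ij})$ among sets of size $k$. Comparing it with $N^b(i)$ gives
$$\sum_{j\in N_k'(i)}(S_{i,(k)}-S_{ij})_+\le\sum_{j\in N_k'(i)\triangle N^b(i)}|e_{ij}|. \tag{7}$$
Call $j\in N_k'(i)$ *poor* if $S_{ij}<S_{i,(k)}-\delta w$. Let $\pi_i$ be the fraction of $N_k'(i)$ that is poor. Sum (7) over typical $i$ and use (6). For $c\le\delta^2/C$, this gives
$$\frac1n\sum_i\pi_i\le\delta+\frac1n\#\{i\text{ atypical}\}. \tag{8}$$
The right side does not depend on the perturbation, and its mean is at most $2\delta$.

**Step 3: subsampling.** Let $J$ contain each index independently with probability $k^{-1/2}$, and put $\ell=\lceil(1+\delta)\sqrt k\rceil$. With probability $1-o(1)$,
$$\ell\le|J|\le2n/\sqrt k. \tag{9}$$
For such $J$ and any $b\in\mathcal B$, let $T(x)$ index the $\ell$ largest values of $s(x,x_j)+b_j$ over $j\in J$. Let $\tilde T(x)\supseteq T(x)$ also include all $j\in J$ whose values are within $\delta w$ of the $\ell$-th largest. Define
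$$F_b(x)=\frac1\ell\sum_{j\in T(x)}f_j,\qquad D_b(x)=\min\Big\{1,\frac{|\tilde T(x)\setminus T(x)|}{\ell}\Big\},$$
$$Z=\max_{b\in\mathcal B}\bigg(\Big|\frac1n\sum_{i\notin J}\xi_iF_b(x_i)\Big|+\frac4n\sum_{i\notin J}D_b(x_i)\bigg).$$
Set $Z=2$ if (9) fails.

Condition on $J$ and on the data indexed by $J$, and suppose those points are regular. For fixed $b$, the summands are independent and bounded. We have $\mathbb E\,\xi_iF_b(x_i)=0$, and Lemma 1 gives $\mathbb ED_b(x_i)\le e^{2\delta}-1$. Only the coordinates of $b$ in $J$ matter, and they take at most $k^{2n/\sqrt k}$ values. Hoeffding's inequality and a union bound give
$$\mathbb EZ\le C\delta+C\big(k^{-1/2}\log k\big)^{1/2}+o(1)\le C\delta+o(1). \tag{10}$$

Now fix the data, the auxiliary points, a perturbation and its vector $b$, so that only $J$ is random. Let $V_i=N_k'(i)\cap J$, and let $P_i$ count its poor members. Put
$$Y_i=\Big|F_i'-\frac1\ell\sum_{j\in V_i}f_j\Big|+\Big|1-\frac{|V_i|}\ell\Big|+\frac{2P_i}\ell+2\cdot\mathbf 1\{|N^b(i)\cap J|\ge\ell\}.$$
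The variables $|V_i|$ and $|N^b(i)\cap J|$ have mean $\sqrt k$, and $\sum_{j\in V_i}f_j$ has mean $\sqrt k\,F_i'$. All three have variance at most $\sqrt k$. Hence $\mathbb E_JY_i\le2\pi_i+C\delta$ for large $k_0$.

We claim that, under (9), every $i\notin J$ satisfies
$$|F_i'-F_b(x_i)|\le2D_b(x_i)+Y_i. \tag{11}$$
The left side is at most $2$, so we may assume $D_b(x_i)<1$ and $|N^b(i)\cap J|<\ell$. The $\ell$-th largest value of $S_{ij}$ over $J$ is then at most $S_{i,(k)}$. Thus every member of $V_i$ that is not poor lies in $\tilde T(x_i)$, and
$$|V_i\triangle T(x_i)|=2|V_i\setminus T(x_i)|+\ell-|V_i|\le2\ell D_b(x_i)+2P_i+\ell-|V_i|.$$
This proves (11).

Since $|\xi_i|\le2$, for every $J$ we obtain
$$\Big|\frac1n\sum_i\xi_iF_i'\Big|\le Z+\frac{2|J|}n+\frac2n\sum_iY_i .$$
Average over $J$ and apply (8). The resulting bound does not depend on the perturbation. Taking the supremum, then the expectation, and using (10) proves (3). ∎

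### A.4 Proof of Theorem 6

Suppose a ball centered at $x_i'$ contains at least $k$ other perturbed points with decision $f_i$, and $O_i$ points with decision $-f_i$. Then it contains all new neighbors of $i$, so
$$1-A_i(X')\le O_i/k. \tag{12}$$
For each attack we use (12) to show $\mathbb E[1-\bar A(X')]\le O(1/K)+o(1)$. The conventions of Appendix A.2 remain in force. We discard the event that $|x_i|\notin[0.99\sqrt d,1.01\sqrt d]$, which has probability $o(1)$.

#### Translation

Put $\sigma=L(d\log n)^{1/4}/t$, so that $\sigma\ge L$ and $\sigma^2=L^2w=o(d)$. Set $x_i'=x_i+\sigma f_ie_1$, where $e_1$ is the first coordinate vector.

By symmetry take $f_i=1$. Put $\rho=|x_i|$, and choose $R$ with $G(\rho,R)=2Kk/(n-1)$. Distances within a class are unchanged. Hence $B(x_i',R)$ contains $k$ other points of the same class except with probability $4/K$.

A point $j$ of the opposite class lies in this ball exactly when $x_j\in B(x_i+2\sigma e_1,R)$. Except with probability $e^{-L^2/8}$, we have $\langle x_i,e_1\rangle\ge-\sigma/2$, and then
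$$|x_i+2\sigma e_1|\ge\sqrt{\rho^2+2\sigma^2}\ge\rho+\frac{L^2}{2t}.$$
Lemma 2(b) bounds the conditional mean of $O_i/k$ by $Ke^{-L^2/16}$, as required.

#### Rotation

This attack is needed only when $k\le d^{2/3}$, which we assume. Anchors do not move, and they account for a fraction $O(1/K)$ of the score.

For a non-anchor $i$, put $\rho=|x_i|$ and choose $R$ with $G(\rho,R)=2Kk/\lceil n/K\rceil$. Let $y_1,\dots,y_k$ be the first $k$ anchors, by index, that have decision $f_i$ and lie in $B(x_i,R)$. They exist except with probability $4/K$, and otherwise $x_i$ does not move.

Let $\omega_j$ be the direction of the component of $y_j$ orthogonal to $x_i$, and put $v=\sum_j\omega_j$. Define
$$x_i'=x_i\cos\alpha+\rho\,\frac v{|v|}\sin\alpha,\qquad\alpha=\frac{L\sqrt k}{t\sqrt d}=o(1).$$
The displacement is at most $2L\sqrt k/t$.

Given $x_i$ and the selected indices, the $\omega_j$ are independent uniform unit vectors in $x_i^\perp$. By (F4), all $\langle\omega_j,v\rangle$ lie in $[1/2,3/2]$, except with probability $2ke^{-(d-1)/(8k)}=o(1)$. In that case $|v|^2\le3k/2$, so $\langle\omega_j,v/|v|\rangle\ge0.4/\sqrt k$. For regular $X$, it follows that
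$$\langle x_i'-x_i,y_j\rangle\ge\frac{0.39\,d\sin\alpha}{\sqrt k}-C\alpha^2t\sqrt d\ge\frac{Lw}4 .$$
Here the ratio of the second term to the first is $O(Lk/d)=o(1)$. Since $|x_i'|=|x_i|$ and $R\le2\sqrt d$, all $y_j$ lie in $B(x_i',R-L/(8t))$.

Given the decisions, each class is perturbed using only its own points. The procedure preserves norms and commutes with orthogonal maps. Each perturbed point of the opposite class therefore has law $\mu$ and is independent of the class of $i$. By Lemma 2(a), the smaller ball has $\mathbb E\,O_i/k\le2K^2e^{-L/16}$, as required.

#### Selection

Put $a=d^{1/6}$, so that $a\to\infty$ and $t\le a^3$. If $a>t/L$, then $(d\log n)^{1/4}\le\sqrt L\,d^{1/3}$, and translation is already cheap enough. We therefore assume $a\le t/L$. Define
$$\sigma=\frac{La^2}t,\qquad\lambda=\frac t{16a^2},\qquad\theta=\frac{L\sigma}{\sqrt d},\qquad M=\Big\lceil\frac K{\Phi(-\lambda/2)}\Big\rceil .$$
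These parameters satisfy
$$L/a\le\sigma\le a,\qquad\lambda\le a/16,\qquad\lambda\sigma=L/16,\qquad\theta=o(1),\qquad M\le e^{a^2}.$$

*Construction.* For each class, draw $M$ independent vectors $g\sim\mu$. Call the vectors $z=g/a^2$ the *centers* of that class. By (F3) with $h=2a^2$, all centers satisfy $\big||z|^2-a^2\big|\le4$ with probability $1-o(1)$.

Independently declare each data point $y$ a *hub* with probability
$$\min\Big\{1,\ \max_z\,e^{\langle z,y\rangle-|z|^2/2-3a^2}\Big\},$$
where $z$ ranges over the centers of its class. Note that $e^{\langle z,y\rangle-|z|^2/2}$ is the density of $N(z,I)$ with respect to $\mu$. The expected fraction of hubs is therefore at most $Me^{-3a^2}=o(1)$, so we may ignore their own scores.

Hubs do not move. Every other point $x$ is multiplied by $1+\theta$. It then selects the first vector $g_*$ of its class with $\langle g_*,x/|x|\rangle\ge\lambda/2$. It rotates about the origin toward $g_*$ until its position $x'$ satisfies
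$$W_*:=\langle g_*,x'/|x'|\rangle\ge\lambda/2+\sigma .$$
We omit the rotation if $g_*$ does not exist, or if the rotation would move the point by more than $2\sigma$. The total displacement is $O(L\sigma)=O(L^2d^{1/3}/t)$.

The vector $g_*$ exists except with probability $e^{-K}$. Since $|g_*|=(1+o(1))\sqrt d$, the necessary angle is at most $(1+o(1))\sigma/\sqrt d$, so the rotation is performed. Except with probability $Me^{-2a^2}=o(1)$, all $M$ initial projections are at most $2a$, and then $W_*\le2a$.

Fix a non-hub $i$ for which these events hold. Condition on its data and on the centers of its class. Write $x'=x_i'$, $\rho=|x'|$, $z_*=g_*/a^2$ and $\rho_*=|x'-z_*|$. Choose $R$ with
$$G(\rho_*,R)=\frac{4Kke^{3a^2}}{n-1}.$$
Since $a\le t/L$, both parts of Lemma 2 apply to $(\rho_*,R)$. We count three kinds of points in $B=B(x',R)$.

*Hubs of the same class.* Let $Y$ have law $N(z_*,I)$ conditioned on $B$. By rotational symmetry, $\mathbb EY$ lies on the line through $z_*$ and $x'$. Reflections in the hyperplanes perpendicular to this line at $z_*$ and at $x'$ show that $\mathbb EY$ lies between these two points. Thus
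$$\mathbb E\langle z_*,Y\rangle\le\max\{|z_*|^2,\rho W_*/a^2\}\le2.1a^2 .$$
By (F2), the variance of $\langle z_*,Y\rangle$ is at most $2a^2$. Hence $\langle z_*,Y\rangle\le3a^2$ with probability at least $1/2$.

On the set $\{y:\langle z_*,y\rangle\le3a^2\}$, the hub probability is at least the term for $z_*$. So each other individual is a hub of the same class lying in $B$ with probability at least
$$\tfrac14e^{-3a^2}G(\rho_*,R)=\frac{Kk}{n-1}.$$
There are therefore $k$ such hubs except with probability $4/K$.

*Hubs of the opposite class.* Given the opposite centers $z=g/a^2$, the expected number of these hubs in $B$, divided by $k$, is at most
$$2K\sum_z\frac{G(|x'-z|,R)}{G(\rho_*,R)}. \tag{13}$$
Each projection $W=\langle g,x'/\rho\rangle$ is standard normal, because $x'$ is independent of the opposite centers. Put $\vartheta=(\lambda+\sigma)/2$, so that $W_*\ge\vartheta+\sigma/2$. If $W\le\vartheta$ and the norm bounds on the centers hold, then
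$$|x'-z|^2-\rho_*^2\ge1.9a(W_*-W)-8\ge1.9a(\vartheta-W),$$
using $a\sigma\ge L$. Hence $|x'-z|\ge\rho_*+(\vartheta-W)/(2a^2)$. By Lemma 2(b), the corresponding ratio in (13) is at most $e^{\lambda(W-\vartheta)}$.

If some $W$ exceeds $\vartheta$, we bound $1-A_i(X')$ by $1$. In total, opposite hubs contribute at most
$$2KM\,\mathbb E\min\{1,e^{\lambda(W-\vartheta)}\}+o(1) \tag{14}$$
to $\mathbb E[1-A_i(X')]$. We have
$$\min\{1,e^{\lambda(W-\vartheta)}\}\le\mathbf 1\{W>\lambda/2+\sigma/4\}+e^{-\lambda\sigma/4}\min\{1,e^{\lambda(W-\lambda/2)}\}.$$
The indicator has mean at most $e^{-\lambda\sigma/8}\Phi(-\lambda/2)$. The last minimum has mean exactly $2\Phi(-\lambda/2)$. So (14) is at most $6K(K+1)e^{-L/128}+o(1)$.

*Non-hubs of the opposite class.* Such a point $x_j'$ is within $2\sigma$ of $(1+\theta)x_j$. Lemma 2(b) gives $R-\rho\ge\sqrt d/3-|z_*|\ge\sqrt d/4$. By (2), $x_j'\in B$ therefore forces $x_j\in B(x',R-L\sigma/8)$.

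Also $\rho_*^2\le\rho^2+|z_*|^2$, so $\rho_*\le\rho+2/a\le\rho+\sigma$. Inclusion of balls, monotonicity in $\rho$, and Lemma 2(a) give
$$G(\rho,R-L\sigma/8)\le G(\rho_*,R-L\sigma/16)\le e^{-L^2a^2/32}G(\rho_*,R).$$
The expected number of these points in $B$ is at most $2Kk\,e^{3a^2-L^2a^2/32}=o(k)$.

The three estimates and (12) complete the analysis of selection. Using the cheapest of the three attacks proves the theorem. ∎

### A.5 Proof of Theorem 7

For regular $X$, normalization turns an $\varepsilon$-perturbation into a $3\varepsilon$-perturbation. We now write $x_i$ and $x_i'=x_i+u_i$ for the normalized points. The $x_i$ are independent and uniform on the sphere of radius $\sqrt d$.

Put $s_{ij}=\langle x_i,x_j\rangle$ and $Q(r)=\Pr(s_{ij}\ge r)$. Let $r_i$ be the $k$-th largest $s_{ij}$ over $j\ne i$. With probability $1-o(1)$, all $r_i\le2C_1t\sqrt d$.

The density of $s_{ij}$ is proportional to $(1-r^2/d^2)^{(d-3)/2}$. For $-d<r\le2C_1t\sqrt d$, its values on $[r,r+w]$ are at least a constant fraction of its value at $r$. Thus $-Q'/Q\le C/w$ in this range, and
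$$Q(r-hw)\le e^{Ch}Q(r)\qquad(h\ge0,\ r\le2C_1t\sqrt d). \tag{15}$$

Define depths and symmetric weights by
$$\Delta_{ij}=(r_i-s_{ij})_+/w,\qquad\Lambda_{ij}=2\log\big(1+nQ(s_{ij})/k\big).$$
By (15), $\Lambda_{ij}\le2nQ(r_i)/k+C\Delta_{ij}$. The variable $Q(s_{ij})$ is uniform on $[0,1]$, and $Q(r_i)$ has law $\mathrm{Beta}(k,n-k)$. Fix $\delta\in(0,1)$. By Markov's inequality, with probability at least $1-2\delta$,
$$\sum_{i\ne j}e^{-\Lambda_{ij}}\le\frac{nk}\delta,\qquad\sum_iQ(r_i)\le\frac k\delta. \tag{16}$$

Let $Z_{ij}$ be the component of $x_j$ orthogonal to $x_i$. Since $\langle u_i,x_i\rangle=-|u_i|^2/2$,
$$\langle x_i',x_j'\rangle-s_{ij}=\langle u_i,Z_{ij}\rangle+\langle u_j,Z_{ji}\rangle+O(\varepsilon^2). \tag{17}$$
Given $x_i$ and $(s_{ij})_j$, the vectors $Z_{ij}$ are independent, and by (F4) they satisfy the hypothesis of Lemma 3. Apply that lemma for every $i$, with weights $\Lambda_{ij}$. All applications succeed with probability $1-o(1)$.

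On these events, fix any perturbation and put $D=(nk)^{-1}\sum_i\sum_{j\in R_i}\Delta_{ij}$. The comparison used for (7) bounds $nkwD$ by the sum of the absolute values of (17) over all $i$ and $j\in R_i$. Cauchy–Schwarz, Lemma 3 and (16) then give
$$wD\le C\varepsilon\sqrt{d/k+1/\delta+D}+C\varepsilon^2 .$$
The hypothesis on $\varepsilon$ implies $\varepsilon\sqrt{d/k}\le cw$, $\varepsilon^2\le c^2w$ and $\varepsilon\le cw$. Hence $D\le Cc\sqrt{1/\delta+D}$. For small $c$ this forces $D\le\delta^2$. So at most $\delta nk$ new neighbors have depth greater than $\delta$.

It remains to count the indices $j$ with $r_i-\delta w\le s_{ij}<r_i$. Given $r_i\le2C_1t\sqrt d$, inequality (15) bounds their expected number by
$$(n-1-k)(e^{C\delta}-1)\frac{Q(r_i)}{1-Q(r_i)} .$$
By the Beta law, this expression has mean $k(e^{C\delta}-1)$. Since $|R_i|$ is twice the number of new neighbors of $i$,
$$\mathbb E\sup_{X'}\frac1{nk}\sum_i|R_i|\le C\delta+o(1).$$
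Taking $\delta$ small proves the theorem. ∎
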